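\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{{\rm dist}}

\title{Sharp thresholds for multi-stage convex relaxation of rank constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
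Bi and Pan proved that, under restricted strong convexity at the solution, the error bounds of a multi-stage convex relaxation method for rank constrained problems never increase. We study when a method of any kind can make the error decrease. The loss is convex, has a globally Lipschitz gradient, and attains its unconstrained minimum at a feasible matrix. It is accessed through a black box that, in one stage, minimizes it plus a convex function chosen by the method. Let $Q$ be the restricted condition number. For $n\times n$ density or correlation matrices of rank at most $\kappa$, a dimension-free number of stages halves the error if $Q<2$. If $Q>2$ and $n/\kappa$ is large, the best randomized method needs $\exp(\Theta(\kappa n))$ stages, even for $\kappa=1$. The threshold is also $2$ for the spectral norm ball, but it is $(3+\sqrt5)/2$ for the Frobenius norm ball. Above these two values the number of stages is at least exponential in $\kappa^2$, for large $\kappa\le n/2$. On density matrices the iteration of Bi and Pan itself converges globally and linearly for all $Q<2$, provided that its penalty parameter is taken small.

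\medskip\noindent
{\bf AMS Subject Classifications (2020): 90C26, 90C22, 90C60}
\end{abstract}

\section{Introduction}\label{sec1}

Let $\X$ be either the space $\mathbb{H}^n$ of Hermitian matrices or the space $\mathbb{R}^{n_1\times n_2}$, where $n=n_1\le n_2$. For an integer $1\le\kappa\le n$, a compact convex set $\Omega\subseteq\X$ and a smooth convex loss $f$, consider
\begin{equation}\label{prob}
\min_{X\in\F}f(X),\qquad \F:=\Omega\cap\R,\qquad \R:=\{X\in\X\ |\ {\rm rank}(X)\le\kappa\}.
\end{equation}
Bi and Pan \cite{BP} obtained Lipschitzian error bounds and an exact penalty for \eqref{prob} in three cases: $\Omega$ is a norm ball centered at the origin of $\mathbb{R}^{n_1\times n_2}$, the set $\{X\succeq0\ |\ {\rm tr}(X)=1\}$ of density matrices, or the set $\{X\succeq0\ |\ X_{ii}=1\ \forall i\}$ of correlation matrices. They then analyzed the iteration
\begin{equation}\label{BPit}
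X^{k+1}\in\mathop{\arg\min}_{X\in\Omega}\big\{f(X)+\rho_k(\|X\|_*-\ip{W^k}{X})\big\},
\end{equation}
where $W^k$ is a subgradient of the Ky Fan $\kappa$-norm at a rounding $\widehat X^k\in\F$ of $X^k$. They assume that $f\ge0$, that $\nabla f$ is $\overline L$-Lipschitz on $\Omega$, and that for some $\vartheta>0$
\begin{equation}\label{RSC}
f(X)-f(Y)-\ip{\nabla f(Y)}{X-Y}\ge\vartheta\nf{X-Y}^2
\end{equation}
for all $X\in\F$ and all optimal $Y$. For large penalty parameters, \cite[Theorem 3.2]{BP} bounds the distances from $X^k$ and $\widehat X^k$ to the solution set by nonincreasing sequences. When the optimal value is zero, the bound for $\widehat X^k$ is $(f(\widehat X^k)/\vartheta)^{1/2}$. Convergence and iteration complexity are left for future work there. It is natural to ask whether these bounds can be driven to zero quickly, by \eqref{BPit} or by a better method.

\medskip

The error bounds of \cite{BP} were extended to further sets in \cite{QPL}, and a related multi-stage method for least squares was analyzed under restricted eigenvalue conditions in \cite{BPS}. When curvature is assumed between all pairs of low-rank matrices, several critical values of the restricted condition number are known. Below $2$, projected gradient descent solves noiseless least squares problems \cite{JMD}, and it has no spurious fixed point for general losses with a small gradient at the solution \cite{HLB}. At $3$, the factorized problem can have spurious second-order critical points \cite{ZJSL}. The sharp value for nuclear norm minimization is $3+2\sqrt2$ \cite{CZ}, and the same value was recently established for global minimizers of the rank-restricted matrix LASSO \cite{Zhang}. Limits of thresholding operators are given in \cite{LB}. The negative results in these works concern a particular estimator or family of algorithms. We know of no earlier sharp threshold for \eqref{prob} that applies to all black-box methods.

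\medskip

In this paper we find such thresholds in terms of $Q=\overline L/(2\vartheta)$. We treat nonnegative convex losses with optimal value zero and a gradient that is Lipschitz on all of $\X$. In each stage a method may minimize $f$ plus any closed convex function with bounded domain, and it may use randomness and unlimited computation between stages. Below the threshold in the following table, the number of stages needed to halve the error is bounded in terms of $Q$ alone. Above it, the number is exponential.
\begin{center}
\begin{tabular}{lcll}
\hline
set $\Omega$ & threshold & stages above the threshold & valid for\\
\hline
density or correlation matrices & $2$ & $\exp(\Theta(\kappa n))$ & $n\ge C_Q\kappa$\\
spectral norm ball & $2$ & at least $\exp(c_Q\kappa^2)$ & $C_Q\le\kappa\le n/2$\\
Frobenius norm ball & $(3+\sqrt5)/2$ & at least $\exp(c_Q\kappa^2)$ & $C_Q\le\kappa\le n/2$\\
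\hline
\end{tabular}
\end{center}
The last two rows are the extreme cases among norm balls: every ball is easy for $Q<2$, and is hard for $Q>(3+\sqrt5)/2$ in the same range of $\kappa$. The lower bound in the first row persists if \eqref{RSC} is required for all $X,Y\in\F$. For density matrices it also shows that no method can guarantee a single strict decrease of $f(\widehat X^k)$ in subexponentially many stages. In contrast, for $Q<2$ the iteration \eqref{BPit} converges linearly on density matrices once its penalty parameter is small. These results count accesses to $f$; they are not statements about running time.

The lower bounds hide the solution at the tip of a cone attached to a ball. This device comes from oracle lower bounds for the diameter of a convex body \cite{LS,BGKKLS}. The new ingredients are the placement of the cone relative to $\F$, and the methods that match the resulting constants.

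\medskip

The following notation is used throughout.
\begin{itemize}
\item $\nf{\cdot}$, $\|\cdot\|$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms, and $A^{\T}$ is the conjugate transpose of $A$. The closed unit ball $\mathbb{B}$, distances and projections $\Pi_{\mathcal S}$ refer to $\nf{\cdot}$.
\item $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1=(3+\sqrt5)/2$ and $\sqrt5=2\varphi-1$.
\item $c_Q$ and $C_Q$ are positive constants that depend only on $Q$, as do the constants in $\Theta(\cdot)$.
\end{itemize}

\section{Lower bounds for the number of stages}\label{sec2}

We normalize $\overline L=1$. For $Q\ge1$, let $\C(Q)$ consist of the convex functions $f\!:\X\to[0,\infty)$ with $1$-Lipschitz gradient for which some $X^*\in\F$ satisfies
\begin{equation}\label{class}
f(X^*)=0,\qquad f(X)\ge\frac1{2Q}\nf{X-X^*}^2\quad\forall X\in\F .
\end{equation}
Then $X^*$ is the only solution of \eqref{prob}, $\nabla f(X^*)=0$, and the assumptions on $f$ in \cite[Theorem 3.2]{BP} hold with $\vartheta=1/(2Q)$. By \cite[Theorem 2.1.5]{Nes}, for all $X,Y\in\X$,
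\begin{equation}\label{smooth}
\tfrac12\nf{\nabla f(X)-\nabla f(Y)}^2\le f(X)-f(Y)-\ip{\nabla f(Y)}{X-Y}\le\tfrac12\nf{X-Y}^2 .
\end{equation}

In a \emph{stage}, a method submits a proper closed convex function $g$ with bounded domain and a point $Y\in\X$. It receives the point $X$ of $\arg\min(f+g)$ nearest to $Y$, together with $f(X)$ and $\nabla f(X)$. The point $Y$ only breaks ties, so that the solver cannot favor $X^*$. A step of \eqref{BPit} is a stage. So is an evaluation of $f$ and $\nabla f$, by taking for $g$ the indicator function of a point. The method knows $\Omega$, $\kappa$ and $Q$, may be adaptive and randomized, and has no other access to $f$.

Let $T(Q)$ be the least number of stages in which some method solves the following task for every $f\in\C(Q)$, with probability at least $1/2$:
\begin{center}
given $M\in\Omega$ and $r\ge\nf{M-X^*}$, output $X\in\X$ with $\nf{X-X^*}\le r/2$.
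\end{center}
The output need not be feasible or of low rank.

\subsection{Hiding the solution}

Let $M\in\Omega$, $X^*\in\F$, $H:=M-X^*$, $r:=\nf H>0$ and $0<\epsilon\le1/2$. Define
\begin{equation}\label{hard}
\B:=M+\epsilon r\mathbb{B},\quad \K:={\rm conv}(\B\cup\{X^*\}),\quad
f_0:=\tfrac12\dist(\cdot,\B)^2,\quad f:=\tfrac12\dist(\cdot,\K)^2 .
\end{equation}
The function $f$ is convex and vanishes at $X^*$, and $\nabla f(X)=X-\Pi_\K(X)$ is $1$-Lipschitz. The first lemma shows that $f$ is hard to distinguish from $f_0$ when $X^*$ is random.

\begin{lemma}\label{hide}
Fix $M$, $r$ and $\epsilon$. Let $X^*\in\F$ be random with $\nf{X^*-M}=r$, and suppose that
\begin{equation}\label{pbound}
\mathbb{P}\big(\ip{U}{X^*-M}\ge\epsilon r\big)\le p\qquad{\rm whenever}\ \nf U=1 .
\end{equation}
Run a method with $T$ stages on the function $f$ in \eqref{hard}. With probability at least $1-(T+1)p$, its output $X$ satisfies $f(X)=f_0(X)$ and $\nf{X-X^*}\ge\sqrt{1-\epsilon^2}\,r$. In particular, if $f\in\C(Q)$ for every value of $X^*$, then $T(Q)\ge\frac1{2p}-1$.
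\end{lemma}
\begin{proof}
Consider the open sets
\[
\mathcal V:=\big\{X\ |\ \ip{X-M}{X^*-M}<\epsilon r\nf{X-M}\big\},\qquad \mathcal U:=\mathcal V\cup{\rm int}\,\B .
\]
We claim that $f=f_0$ on $\mathcal U$. Both functions vanish on $\B$. For $X\in\mathcal V\setminus\B$, put $U=(X-M)/\nf{X-M}$. The halfspace $\{Y\ |\ \ip U{Y-M}\le\epsilon r\}$ contains $\B$ and $X^*$, hence $\K$, and its distance from $X$ equals $\dist(X,\B)$. Since $\B\subseteq\K$, the claim follows.

Suppose that a stage $(g,Y)$ applied to $f_0$ returns $X\in\mathcal U$. Then $X$ is a local, hence global, minimizer of $f+g$, and the convex sets $\arg\min(f+g)$ and $\arg\min(f_0+g)$ agree within $\mathcal U$. So $X$ is locally, hence globally, the point of $\arg\min(f+g)$ nearest to $Y$. The stage therefore gives the same answer for $f$.

Fix the random choices of the method and run it on $f_0$. The $T$ returned points and the output do not depend on $X^*$. By \eqref{pbound}, they all lie in $\mathcal V\cup\{M\}\subseteq\mathcal U$ with probability at least $1-(T+1)p$. In that event the run on $f$ is the same, by induction on the stages. Its output $X$ satisfies $f(X)=f_0(X)$ and, with $t=\nf{X-M}$,
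\[
\nf{X-X^*}^2\ge r^2-2\epsilon rt+t^2\ge(1-\epsilon^2)r^2>r^2/4 .
\]
Averaging over the random choices completes the proof.
\end{proof}

The second lemma reduces the curvature of $f$ on $\F$ to the position of a segment or a line.

\begin{lemma}\label{curv}
Let $f$ be given by \eqref{hard} and let $0<s\le1$.
\begin{description}
\item[(a)] Suppose that $\B\subseteq M'+\epsilon'\nf{M'-X^*}\mathbb{B}$ for some $M'\in\X$ and $0<\epsilon'\le1$, and that
$\dist(X,[X^*,M'])\ge s\nf{X-X^*}$ for all $X\in\F$. Then
\[
\dist(X,\K)\ge(s-2\epsilon')\nf{X-X^*}\quad\forall X\in\F .
\]
\item[(b)] Suppose that $\epsilon\le s^2/8$ and $\dist(X-Y,\mathbb{R}H)\ge s\nf{X-Y}$ for all $X,Y\in\F$. Then \eqref{RSC} holds for all $X,Y\in\F$ with $\vartheta=\frac12(s-8\epsilon/s)^2$.
\end{description}
\end{lemma}
\begin{proof}
(a) Every $Y\in\K$ is within $\epsilon'\nf{Y_0-X^*}$ of some $Y_0\in[X^*,M']$. Hence
\[
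\nf{X-Y}\ge\nf{X-Y_0}-\epsilon'\big(\nf{X-Y_0}+\nf{X-X^*}\big)\ge\big((1-\epsilon')s-\epsilon'\big)\nf{X-X^*}.
\]

\noindent
(b) Let $X\ne Y$ belong to $\F$ and put $\Delta=X-Y$. By \eqref{smooth}, it suffices to prove
\begin{equation}\label{gradsep}
\nf{\nabla f(X)-\nabla f(Y)}\ge(s-8\epsilon/s)\nf\Delta .
\end{equation}
Part (a) with $M'=M$ and $\epsilon'=\epsilon$ gives
\begin{equation}\label{gradlow}
\nf{\nabla f(X)}=\dist(X,\K)\ge(s-2\epsilon)\nf{X-X^*}\ge\tfrac s2\nf{X-X^*},
\end{equation}
and likewise for $Y$. This proves \eqref{gradsep} if one of the two points is $X^*$. Otherwise, let $U_X$ and $U_Y$ be the normalized gradients. The set $\K$ is the union of the balls $X^*+\lambda(H+\epsilon r\mathbb{B})$ with $0\le\lambda\le1$, and $\Pi_\K(X)$ is the projection of $X$ onto one of them. Thus $\Pi_\K(X)=X^*+\lambda(H+\epsilon rU_X)$ and $\Pi_\K(Y)=X^*+\lambda'(H+\epsilon rU_Y)$ for some $\lambda,\lambda'\in[0,1]$. With $t=\lambda-\lambda'$,
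\begin{equation}\label{split}
\nabla f(X)-\nabla f(Y)=\big[\Delta-t(H+\epsilon rU_Y)\big]-\lambda\epsilon r(U_X-U_Y).
\end{equation}
Since $|t|r\le\nf{\Delta-tH}+\nf\Delta$, the bracket has norm at least
\[
(1-\epsilon)\nf{\Delta-tH}-\epsilon\nf\Delta\ge(s-2\epsilon)\nf\Delta .
\]
For the last term of \eqref{split}, inequality \eqref{gradlow} yields
\[
\lambda(1-\epsilon)r\le\nf{\Pi_\K(X)-X^*}\le\nf{X-X^*}\le\tfrac2s\nf{\nabla f(X)},
\]
while $\nf{\nabla f(X)}\nf{U_X-U_Y}\le2\nf{\nabla f(X)-\nabla f(Y)}\le2\nf\Delta$. That term therefore has norm at most $\frac{4\epsilon}{s(1-\epsilon)}\nf\Delta\le\frac{6\epsilon}s\nf\Delta$, and \eqref{gradsep} follows.
\end{proof}

To verify \eqref{pbound} we use concentration of Haar measure; see \cite[Corollary 17]{MM} and \cite[Theorem 5.17]{Meckes}.

\begin{lemma}\label{conc}
There is an absolute constant $c_0>0$ with the following property. Let $\mathcal G$ be a finite product of copies of ${\rm U}(d)$ with $d\ge1$, or the group ${\rm SO}(d)$ with $d\ge3$. Equip it with Haar measure and the $\ell_2$-sum of the Frobenius metrics. If $\Phi\!:\mathcal G\to\mathbb{R}$ is $\ell$-Lipschitz, then $\mathbb{P}(\Phi\ge\mathbb{E}\Phi+t)\le\exp(-c_0dt^2/\ell^2)$ for all $t>0$.
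\end{lemma}

\subsection{Lower bounds for the three classes}

{\bf (1) Density matrices and correlation matrices.} One construction serves both classes. The solution is the Gram matrix of a random, nearly tight frame, and $M$ is a multiple of the identity.

\begin{theorem}\label{lowpsd}
Let $\Omega$ be the set of density matrices or of correlation matrices in $\mathbb{H}^n$. If $Q>2$ and $n\ge C_Q\kappa$, then
\[
T(Q)\ge\exp(c_Q\kappa n).
\]
This remains true when $\C(Q)$ is restricted to the functions that satisfy \eqref{RSC} with $\vartheta=1/(2Q)$ for all $X,Y\in\F$.
\end{theorem}
\begin{proof}
Fix $s$ with $Q^{-1/2}<s<2^{-1/2}$, and put $\epsilon=s(s-Q^{-1/2})/8$. Let $\nu=n/\kappa\ge2$ and $m=\lceil\nu\rceil$. Consider correlation matrices first. Stack $m$ independent Haar matrices from ${\rm U}(\kappa)$ on top of each other, and let $V\in\mathbb{C}^{n\times\kappa}$ consist of the first $n$ rows. Set
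\[
X^*=VV^{\T},\qquad M=I .
\]
The rows of $V$ are unit vectors, so $X^*\in\F$. Rows from one block are orthogonal, and rows from different blocks are independent with mean zero. Hence $\mathbb{E}X^*=M$. The matrix $V^{\T}V$ is $(m-1)I$ plus an orthogonal projector of fixed rank. So the spectrum of $X^*$ is deterministic, and
\[
\|X^*\|=\|V\|^2\le m,\qquad r^2=\nf{X^*}^2-n\ge n(\nu-1).
\]

Let $\Delta=X-Y\neq0$ with $X,Y\in\F$. This matrix has trace zero, at most $\kappa$ positive eigenvalues and at most $\kappa$ negative ones. If $\tau$ is the sum of its positive eigenvalues, then $\nf\Delta^2\ge2\tau^2/\kappa$. Since $0\preceq X^*\preceq mI$, we also have $|\ip\Delta H|=|\ip\Delta{X^*}|\le m\tau$. Therefore
\[
\frac{\ip\Delta H^2}{\nf\Delta^2\nf H^2}\le\frac{m^2\kappa}{2n(\nu-1)}\le\frac{(\nu+1)^2}{2\nu(\nu-1)} .
\]
The right side tends to $1/2$ as $\nu\to\infty$, so it is at most $1-s^2$ for $\nu\ge C_Q$. Lemma \ref{curv}(b) now gives \eqref{RSC} on $\F\times\F$ with $\vartheta=1/(2Q)$. In particular, $f\in\C(Q)$.

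For $\nf U=1$, the function $\ip U{VV^{\T}}$ is $2\sqrt m$-Lipschitz on ${\rm U}(\kappa)^m$. As $m\le3(\nu-1)$, Lemma \ref{conc} gives \eqref{pbound} with
\[
p=\exp\Big(-\frac{c_0\kappa\epsilon^2r^2}{4m}\Big)\le\exp\Big(-\frac{c_0\epsilon^2\kappa n}{12}\Big).
\]
The result follows from Lemma \ref{hide}, after enlarging $C_Q$. For density matrices, divide $X^*$ and $M$ by $n$. This changes neither the direction of $H$ nor \eqref{pbound}, and differences of feasible matrices still have the properties used above.
\end{proof}

\begin{remark}\label{nodecrease}
For density matrices, $f_0$ attains its minimum over $\F$ at $X^0=P_0/\kappa$ for every orthogonal projector $P_0$ of rank $\kappa$, since $\nf{X-I/n}^2=\nf X^2-1/n$. By Lemma \ref{hide}, a feasible output $X$ of a method with $T$ stages satisfies
\[
f(X)=f_0(X)\ge f_0(X^0)\ge f(X^0)
\]
with probability at least $1-(T+1)\exp(-c_0\epsilon^2\kappa n/12)$. So in this example the bound for $\widehat X^k$ in \cite[Theorem 3.2]{BP} does not decrease for exponentially many stages, however the penalty, its parameters and the rounding are chosen.
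\end{remark}

\noindent
{\bf (2) Norm balls.} Here the origin is feasible, and a different example is needed. The solution will be close to an identity block, and only its small kernel is hidden. We use the following identity, which is checked by expanding the squares. For $q>1$, $\beta=q/(q-1)$ and $Z=X^*+\beta(Y-X^*)$,
\begin{equation}\label{apol}
q\nf{X-Y}^2-\nf{X-X^*}^2=(q-1)\nf{X-Z}^2-\beta\nf{Y-X^*}^2 .
\end{equation}

\begin{theorem}\label{lowball}
Let $\Omega$ be the ball of radius $\gamma>0$ of a norm on $\mathbb{R}^{n_1\times n_2}$. Suppose that $Q>\varphi^2$, or that the norm is the spectral norm and $Q>2$. If $C_Q\le\kappa\le n/2$, then
\[
T(Q)\ge\exp(c_Q\kappa^2).
\]
\end{theorem}
\begin{proof}
Let $q=2$ for the spectral norm and $q=\varphi^2$ otherwise. Put $s=q^{-1/2}$ and $\epsilon=(s-Q^{-1/2})/4$. Assume $\kappa\ge2/\epsilon^2$, and let $j=\lfloor\epsilon^2\kappa\rfloor$ and $d=\kappa+j\le n$. We regard $d\times d$ matrices as upper left corners of matrices in $\X$, and write $I$ for the $d\times d$ identity.

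Let $P=OP_0O^{\T}$, where $P_0$ is an orthogonal projector of rank $\kappa$ and $O$ is Haar distributed in ${\rm SO}(d)$. Choose $a>0$ such that $aP\in\Omega$ for all $O$, with $a=\gamma$ for the spectral norm. Rescaling $\Omega$ does not change $T(Q)$, so we assume $a=1$. Set
\[
X^*=P,\qquad M=\mathbb{E}P=\frac\kappa dI,\qquad M'=I .
\]
Then $r^2=\kappa j/d\le j$, $\nf{M'-X^*}=\sqrt j$ and $\nf{M'-M}=j/\sqrt d\le\epsilon\sqrt j$. So the inclusion in Lemma \ref{curv}(a) holds with $\epsilon'=2\epsilon$.

A point of $[X^*,M']$ has the form $Y=P+\lambda(I-P)$ with $0\le\lambda\le1$, and then $Z=P+\beta\lambda(I-P)$. By \eqref{apol}, the other hypothesis of Lemma \ref{curv}(a) amounts to
\begin{equation}\label{need}
(q-1)\nf{X-Z}^2\ge\beta\lambda^2j\qquad\forall X\in\F .
\end{equation}
We verify it with Mirsky's inequality $\nf{X-Z}^2\ge\sum_i(\sigma_i(X)-\sigma_i(Z))^2$.

\medskip\noindent
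{\bf Case 1:} $q=\varphi^2$. Here $q-1=\beta=\varphi$. The matrix $Z$ has $\kappa+j$ singular values that are at least $\lambda$. Hence $\nf{X-Z}^2\ge\lambda^2j$ for all $X\in\R$, which is \eqref{need}.

\medskip\noindent
{\bf Case 2:} $q=\beta=2$ and $\|X\|\le1$. If $\lambda\le1/2$, then $\nf{X-Z}^2\ge4\lambda^2j$. If $\lambda>1/2$, the indices $i\le j$ and $\kappa<i\le d$ give
\[
\nf{X-Z}^2\ge(2\lambda-1)^2j+j=2\lambda^2j+2(1-\lambda)^2j .
\]
So \eqref{need} holds again.

\medskip
Lemma \ref{curv}(a) gives $\dist(X,\K)\ge Q^{-1/2}\nf{X-X^*}$ on $\F$, that is, $f\in\C(Q)$. For $\nf U=1$, the function $\ip UP$ is $2$-Lipschitz in $O$. By Lemma \ref{conc}, \eqref{pbound} holds with $p=\exp(-c_0\epsilon^2\kappa j/4)\le\exp(-c_0\epsilon^4\kappa^2/8)$. Lemma \ref{hide} completes the proof.
\end{proof}

Unlike Theorem \ref{lowpsd}, this theorem asserts \eqref{RSC} only for $Y=X^*$, which is the assumption of \cite{BP}. Neither theorem conflicts with the constants $3$ and $3+2\sqrt2$ of Section \ref{sec1}, which rest on curvature between all pairs of low-rank matrices.

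\section{Sharpness of the lower bounds}\label{sec3}

This section gives deterministic methods that match the thresholds of Section \ref{sec2} and the exponent in Theorem \ref{lowpsd}. For $f\in\C(Q)$ and any $M\in\X$, write
\[
H=M-X^*,\qquad w=\sqrt{2f(M)} .
\]
The first inequality of \eqref{smooth}, applied to $M$ and $X^*$ in both orders, gives
\begin{equation}\label{gstep}
\nf{\nabla f(M)}\le w,\qquad \nf{H-\nabla f(M)}^2\le\nf H^2-w^2 .
\end{equation}
The second inequality of \eqref{smooth} then gives $2f(X)\le(\nf{X-M}+w)^2$. Together with \eqref{class},
\begin{equation}\label{key}
\nf{X-X^*}\le\sqrt Q\,\big(\nf{X-M}+w\big)\qquad\forall X\in\F .
\end{equation}
We shall square this with the help of
\begin{equation}\label{young}
Q(x+y)^2\le qx^2+\frac{qQ}{q-Q}\,y^2\qquad(q>Q).
\end{equation}
Finally, $\nf{X-X^*}^2/Q\le2f(X)\le\nf{X-X^*}^2$ on $\F$. So if $\widehat X$ minimizes $f$ over a finite set $\mathcal S\subseteq\F$, then
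\begin{equation}\label{select}
\nf{\widehat X-X^*}\le\sqrt Q\,\dist(X^*,\mathcal S).
\end{equation}

\begin{lemma}\label{step}
Suppose that $G\in\X$, $0<\delta\le1$, $\Lambda>0$ and $h\ge0$ satisfy
\[
\nf G\le2\nf H,\qquad 2\ip GH\ge\delta\nf H^2-\Lambda(w^2+h^2).
\]
Let $\eta=\min\{1/\Lambda,\delta/8\}$, $c=\eta\delta/4$ and $M^+=M-\frac12(\nabla f(M)+\eta G)$. Then
\[
\nf{M^+-X^*}^2\le(1-c)\nf H^2+h^2/2 .
\]
\end{lemma}
\begin{proof}
Expanding the square gives $\nf{H-\eta G}^2\le(1-\eta\delta/2)\nf H^2+w^2+h^2$. The matrix $M^+-X^*$ is the average of $H-\eta G$ and $H-\nabla f(M)$. The result follows from \eqref{gstep} and the convexity of $\nf{\cdot}^2$.
\end{proof}

\subsection{The threshold $2$}

\begin{theorem}\label{uptwo}
Let $\F$ be any nonempty closed set, and let $f\in\C(Q)$ with $Q<2$. From every $M^0\in\X$, the iteration
\begin{equation}\label{it2}
M^{k+1}=M^k-\tfrac12\nabla f(M^k)-\tfrac{2-Q}{32}\big(M^k-\Pi_\F(M^k)\big)
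\end{equation}
satisfies $\nf{M^k-X^*}^2\le(1-c)^k\nf{M^0-X^*}^2$ with $c=(2-Q)^2/128$. In particular, $T(Q)=O((2-Q)^{-2})$.
\end{theorem}
\begin{proof}
Let $M=M^k$ and $G=M-\Pi_\F(M)$, so that $\nf G\le\nf H$. Put $q=(Q+2)/2$ and $\delta=2-q=q-Q$. By \eqref{key} at $X=\Pi_\F(M)$ and \eqref{young},
\[
\nf{H-G}^2\le q\nf G^2+4w^2/\delta .
\]
Hence $2\ip GH\ge\nf H^2-(q-1)\nf G^2-4w^2/\delta\ge\delta\nf H^2-4w^2/\delta$. Apply Lemma \ref{step} with $\Lambda=4/\delta$ and $h=0$.
\end{proof}

\begin{remark}
{\bf (a)} For density matrices and for spectral and Frobenius norm balls, $\Pi_\F$ is obtained from one eigenvalue or singular value decomposition. For correlation matrices and general balls, we make no claim about its cost.

\medskip\noindent
{\bf (b)} Theorem \ref{uptwo} extends to a nonzero residual. Let $f$ be convex with $1$-Lipschitz gradient, and let \eqref{RSC} hold at a solution $Y=X^*$ with $\vartheta=1/(2Q)$ and $Q<2$. Subtracting the tangent plane at $X^*$ gives a member of $\C(Q)$ and changes a step of \eqref{it2} by $\frac12\nabla f(X^*)$. Summing a geometric series, we obtain
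\[
\nf{M^k-X^*}\le(1-c)^{k/2}\nf{M^0-X^*}+\nf{\nabla f(X^*)}/c .
\]
\end{remark}

On density matrices, the iteration \eqref{BPit} reaches the same threshold. There $\|X\|_*=1$, and the rounding $\widehat X^k$ in \cite{BP} is a positive multiple of the rank $\kappa$ truncation of $X^k$. So $W^k$ can be taken to be the orthogonal projector onto $\kappa$ leading eigenvectors of $X^k$.

\begin{theorem}\label{upBP}
Let $\Omega$ be the set of density matrices, let $f\in\C(Q)$, and let $\lambda^*$ be the smallest positive eigenvalue of $X^*$. Run \eqref{BPit} from any $X^0\in\Omega$ with these $W^k$ and with $\rho_k\equiv\rho>0$. Then $s_k:=1-\ip{W^k}{X^*}\in[0,1]$ satisfies
\[
s_{k+1}\le\Big(\frac Q2+\frac{2Q\rho}{\lambda^*}\Big)s_k,\qquad
\nf{X^{k+1}-X^*}\le(1+\sqrt Q)\sqrt{(1+2\rho)s_k}.
\]
In particular, $X^k$ converges R-linearly to $X^*$ if $Q<2$ and $\rho<\lambda^*(2-Q)/(4Q)$.
\end{theorem}
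\begin{proof}
Write $M=X^{k+1}$, $W=W^{k+1}$ and $t=\sum_{i>\kappa}\lambda_i(M)$, with eigenvalues in nonincreasing order. We have $t\le1-\ip{W^k}M$. Comparing $M$ with $X^*$ in \eqref{BPit} therefore gives $t+w^2/(2\rho)\le s_k$.

The matrix $Y=WM+(t/\kappa)W$ lies in $\F$, and its $\kappa$th eigenvalue is $\lambda:=\lambda_\kappa(M)+t/\kappa\le1$. Moreover,
\[
\nf{Y-M}^2=t^2/\kappa+{\textstyle\sum_{i>\kappa}}\lambda_i(M)^2\le\lambda t .
\]
By \eqref{key} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Yup}
\nf{Y-X^*}^2\le Q\big(\sqrt{\lambda t}+w\big)^2\le Q(\lambda+2\rho)s_k .
\end{equation}
The last two displays give the bound on $\nf{M-X^*}$.

Next, $Y$ is a nearest point of $\R$ to $Y+\lambda(I-W)$. So $\nf{Y-X^*+\lambda(I-W)}^2\ge\nf{\lambda(I-W)}^2$, which means $\nf{Y-X^*}^2\ge2\lambda s_{k+1}$. Since $(X^*)^2\succeq\lambda^*X^*$, we also have $\nf{Y-X^*}^2\ge\nf{(I-W)X^*}^2\ge\lambda^*s_{k+1}$. Dividing \eqref{Yup} by $\max\{2\lambda,\lambda^*\}$ gives the recursion.
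\end{proof}

The large parameters of \cite[Theorem 3.2]{BP} do not have this property. Take $\kappa=1$ and $f(X)=\frac12\nf{X-e_1e_1^{\T}}^2$, so that $Q=1$. Then $e_2e_2^{\T}$ is a fixed point of \eqref{BPit} whenever $\rho_k\ge2$, and that theorem requires $\rho_k>2$ here.

For $Q>2$, Theorem \ref{lowpsd} says that no method improves on the order of the exponent of exhaustive search.

\begin{proposition}\label{net}
For density or correlation matrices and every $Q\ge1$, $T(Q)\le(48\sqrt Q)^{8\kappa n}$.
\end{proposition}
\begin{proof}
Fix $X_0\in\mathcal S:=\F\cap(M+r\mathbb{B})$. Every $X\in\mathcal S$ can be written as $X_0+2rAB$ with $A\in\mathbb{C}^{n\times2\kappa}$, $B\in\mathbb{C}^{2\kappa\times n}$, $\|A\|\le1$ and $\nf B\le1$. Let $\zeta=1/(16\sqrt Q)$. Each of these two unit balls has a $\zeta$-net of at most $(3/\zeta)^{4\kappa n}$ points. So $\mathcal S$ is the union of at most $(3/\zeta)^{8\kappa n}$ nonempty sets of diameter at most $8\zeta r=r/(2\sqrt Q)$. Evaluate $f$ at one point of each set and use \eqref{select}.
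\end{proof}

\subsection{The threshold $(3+\sqrt5)/2$}

The golden ratio also appears in the known estimate $\nf{\Pi_\R(M)-X^*}\le\varphi\nf{M-X^*}$ \cite{Hack}; see \cite{SL} for vectors. Combined with \eqref{gstep}, however, that estimate proves contraction of projected gradient descent on $\R$ only for $Q<\varphi$. To reach $\varphi^2$, we replace the residual $M-\Pi_\F(M)$ in \eqref{it2} by an average over several truncations.

Let $M=\sum_{i=1}^n\sigma_iu_iv_i^{\T}$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_n$. If ${\rm rank}(M)>\kappa$, choose $\theta>0$ so that the numbers $p_i=\min\{1,\sigma_i^2/\theta^2\}$ add up to $\kappa$. Otherwise, let $p_i=1$ for $i\le\kappa$ and $p_i=0$ for $i>\kappa$. Define
\begin{equation}\label{defG}
A:=\sum_{i=1}^np_iu_iu_i^{\T},\qquad G:=(I-A)M .
\end{equation}

\begin{lemma}\label{golden}
Let $X^*\in\R$, $H=M-X^*$, $1\le q<\varphi^2$ and $\omega\ge0$. Suppose that
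\begin{equation}\label{test}
\nf{X-X^*}^2\le q\nf{X-M}^2+\omega
\end{equation}
for every $X=P(X^*+\varphi H)$ with $P$ an orthogonal projector of rank $\kappa$. Then the matrix $G$ in \eqref{defG} satisfies
\[
\nf G\le2\nf H,\qquad 2\ip GH\ge\frac{\varphi^2-q}4\nf H^2-\omega .
\]
\end{lemma}
\begin{proof}
Put $b=\varphi-1=1/\varphi$, $D=I+bA$ and $\chi=\ip GM$, and note that $\chi\ge\nf G^2$. We prove the two inequalities
\begin{align}
\ip H{DH}-2\ip GH&\le(q-1)\chi+\omega,\label{in1}\\
\ip H{DH}+\sqrt5\,\ip GH&\ge\varphi\chi .\label{in2}
\end{align}

Since $X^*+\varphi H=M+bH$, inequality \eqref{test} reads
\[
(\varphi^2-qb^2)\ip H{PH}+\ip{X^*}{(I-P)X^*}\le q\ip M{(I-P)M}+\omega .
\]
We may replace $\varphi^2-qb^2$ by the smaller number $\varphi^2-1=\varphi$. Both sides are affine in $P$. The matrix $A$ is a convex combination of orthogonal projectors of rank $\kappa$, because $0\le p_i\le1$ and $\sum_ip_i=\kappa$. So we may also replace $P$ by $A$. Substituting $X^*=M-H$ then gives \eqref{in1}.

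Inequality \eqref{in2} uses only that $X^*\in\R$. It is trivial if ${\rm rank}(M)\le\kappa$, since then $G=0$. Otherwise, let $N=D^{-1/2}(DM+\frac{\sqrt5}2G)$. We have $\sqrt5-\varphi=b$ and $\ip M{DM}+b\chi=\varphi\nf M^2$. Completing the square gives
\begin{equation}\label{square}
\ip H{DH}+\sqrt5\,\ip GH-\varphi\chi=\varphi\nf M^2+\nf{D^{1/2}X^*-N}^2-\nf N^2 .
\end{equation}
Here $N=\sum_i\nu_iu_iv_i^{\T}$, where, with $d_i=1+bp_i$,
\[
\nu_i^2=\sigma_i^2\Big(d_i+\sqrt5(1-p_i)+\frac{5(1-p_i)^2}{4d_i}\Big).
\]
By the Eckart--Young theorem, the right side of \eqref{square} is at least $\varphi\nf M^2$ minus the sum of the $\kappa$ largest $\nu_i^2$. If $p_i=1$, then $\nu_i^2=\varphi\sigma_i^2\ge\varphi\theta^2$. If $p_i<1$, then $\sigma_i^2=\theta^2p_i$, and the identity $p_id_i+\sqrt5p_i(1-p_i)=\varphi-\varphi(1-p_i)^2$ gives
\[
\frac{\nu_i^2}{\theta^2}=\varphi-(1-p_i)^2\Big(\varphi-\frac{5p_i}{4d_i}\Big)\le\varphi .
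\]
Let $l\le\kappa$ be the number of indices with $p_i=1$. Since $\sum_{i>l}\sigma_i^2=(\kappa-l)\theta^2$, the sum of the $\kappa$ largest $\nu_i^2$ is at most $\varphi\sum_{i\le l}\sigma_i^2+\varphi(\kappa-l)\theta^2=\varphi\nf M^2$. This proves \eqref{in2}.

Now let $\mu=(q-1)/\varphi\in[0,1)$. Eliminating $\chi$ from \eqref{in1} and \eqref{in2} gives
\[
(2+\sqrt5\mu)\ip GH\ge(1-\mu)\ip H{DH}-\omega\ge\frac{\varphi^2-q}\varphi\nf H^2-\omega .
\]
The second assertion follows, because $2\le2+\sqrt5\mu\le8/\varphi$. Finally, \eqref{in2} and $D\preceq\varphi I$ imply $\varphi\nf G^2\le\varphi\nf H^2+\sqrt5\nf G\nf H$. As $3\varphi>2\sqrt5$, this forces $\nf G\le2\nf H$.
\end{proof}

The test points in Lemma \ref{golden} may lie outside the ball. The next proof shows that they can be far outside only if a step from $M$ in the direction of the origin reduces the error.

\begin{theorem}\label{upgolden}
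Let $\Omega=\{X\in\mathbb{R}^{n_1\times n_2}\ |\ \nf X\le\gamma\}$. If $Q<\varphi^2$, then $T(Q)\le C_Q$ for all $n_1$, $n_2$, $\kappa$ and $\gamma$.
\end{theorem}
\begin{proof}
Put $q=(Q+\varphi^2)/2$, $\delta=(\varphi^2-q)/4$ and $\Lambda=12qQ/(q-Q)$, and let $\eta$ and $c$ be as in Lemma \ref{step}. For $M\in\X$, let $U=M/\nf M$, with $U=0$ if $M=0$, and let $h=\max\{0,\ip UH\}$.

The matrices $M'=M-hU$ and $H'=H-hU$ satisfy $X^*=M'-H'$ and $\ip{M'}{H'}\le0$. Hence
\[
\nf{X^*+\varphi H'}^2=\nf{M'+(\varphi-1)H'}^2\le\nf{M'}^2+\nf{H'}^2\le\nf{X^*}^2\le\gamma^2 .
\]
So each test point $X=P(X^*+\varphi H)$ is within $\varphi h$ of $P(X^*+\varphi H')\in\F$. Applying \eqref{key} to the latter point gives
\[
\nf{X-X^*}\le\sqrt Q\,\big(\nf{X-M}+w+2\varphi h\big).
\]
Since $(w+2\varphi h)^2\le12(w^2+h^2)$, inequality \eqref{young} yields \eqref{test} with $\omega=\Lambda(w^2+h^2)$. By Lemmas \ref{golden} and \ref{step}, the point $M^+=M-\frac12(\nabla f(M)+\eta G)$ satisfies
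\begin{equation}\label{almost}
\nf{M^+-X^*}^2\le(1-c)\nf H^2+h^2/2 .
\end{equation}

The method does not know $h$, so it tries two steps. Let $r$ be the given bound on the initial error, and put $\zeta=1/(4\sqrt Q)$ and $t=\sqrt c\,\zeta r$. Build a binary tree of depth $\lceil2/(c\zeta^2)\rceil$, rooted at the given point, in which a node $M$ has the children $M^+$ and $M-tU$. Consider a node with $\nf H>\zeta r$. If $h\le t$, then \eqref{almost} gives $\nf{M^+-X^*}^2\le\nf H^2-t^2/2$. If $h>t$, then $\nf{H-tU}^2\le\nf H^2-t^2$. The squared error at the root is at most $r^2$, so some node is within $\zeta r$ of $X^*$. Its projection onto $\F$ is within $2\zeta r$ of $X^*$.

Project all nodes onto $\F$ and output the projection with the least value of $f$. By \eqref{select}, its error is at most $2\sqrt Q\zeta r=r/2$. Each node costs at most two stages, and the number of nodes depends only on $Q$.
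\end{proof}

\begin{remark}
If the inequality in \eqref{class} holds on all of $\R$, then \eqref{key} applies to the test points directly, and \eqref{almost} holds with $h=0$. No tree is needed in that case. For every $Q<\varphi^2$, the iteration $M\mapsto M^+$ converges linearly at a dimension-free rate, with one gradient and one singular value decomposition per step.
\end{remark}

\section{Conclusions}\label{sec4}

We have determined how far the multi-stage error bounds of \cite{BP} can be improved for globally smooth convex losses with zero residual. Geometric decrease at a dimension-free rate is possible for $Q<2$ on every feasible set, and for $Q<(3+\sqrt5)/2$ on the Frobenius norm ball. For density matrices, correlation matrices and the spectral and Frobenius norm balls, every black-box method needs exponentially many stages beyond the corresponding value, in the ranges of $\kappa$ and $n$ given in Theorems \ref{lowpsd} and \ref{lowball}.

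\medskip

Several questions remain. We have not treated $Q$ equal to a threshold, or located the threshold inside $[2,(3+\sqrt5)/2]$ for other norm balls. We do not know the threshold for balls when \eqref{RSC} is required for all feasible pairs. Finally, our examples are not quadratic, and a quadratic loss can be reconstructed from polynomially many gradients. An analogue of Theorem \ref{lowpsd} for least squares would therefore have to be a statement about running time.

\end{document}
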